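\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{round}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\toas}{\overset{a.s.}{\longrightarrow}}

\begin{document}

\title{\bf A Short Proof of the Limit Theorem for the Complete Measure of Mutual Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin and Matteson test the mutual independence of several random vectors with a weighted $\mathcal{L}_2$ distance between empirical characteristic functions, in a complete and a simplified version. We give a short proof of their limit theorem for both versions under their first moment condition. We subtract an additive function, which leaves the statistics unchanged, and pair the remainder with independent Gaussian noise. This reduces the null limit to central limit theorems for real random variables, with no truncation and no tightness argument. The same proof covers their asymmetric and symmetric measures, and it shows exactly how far the moment condition can be weakened for the complete measure.
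\end{abstract}

{\bf Key words:}\quad {\small central limit theorem; characteristic functions; distance covariance; Hoeffding projection; mutual independence}

\section{Introduction}\label{intro}

Consider $d \geq 2$ random vectors $X_j \in \mathbb{R}^{p_j}$, write $X = (X_1, \dots, X_d)$, and suppose that we observe the first $n$ terms $\mathbf{X}$ of an i.i.d.\ sequence $X^1, X^2, \dots$ with the law $F_X$ of $X$. To decide between
\[
H_0: F_X = F_{X_1} \otimes \dots \otimes F_{X_d} \qquad \textrm{and} \qquad H_A: F_X \neq F_{X_1} \otimes \dots \otimes F_{X_d},
\]
\citet{jin} introduced the complete measure of mutual dependence $\mathcal{Q}(X)$, with a plug-in estimator $\mathcal{Q}_n$ and a cheaper estimator $\mathcal{Q}_n^\star$ built from cyclic shifts of the sample. Their main result, Theorem \ref{weak} both there and here, gives the null limits of $n\mathcal{Q}_n$ and $n\mathcal{Q}_n^\star$ and their divergence under $H_A$, assuming only $\E|X| < \infty$. The obstacle is that the weight function has infinite mass, and pointwise limits must be carried through an integral against it. Three methods are in use for results of this kind.

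By truncating the domain of integration: \citet{srb} obtain the null limit of distance covariance by restricting the integral to a compact set, partitioning that set into small cells, and applying the multivariate central limit theorem. Both approximations must then be removed uniformly in $n$. \citet{jin} follow this plan, adding a comparison of their weight with product weights of fractional order. Theirs is the only proof of the full theorem that we know. For $d = 2$, a normalized form of $\mathcal{Q}_n$ goes back to \citet{brs}.

By expanding a V-statistic: \citet{pfister} treat a kernel analogue of $\mathcal{Q}_n$ as a degenerate V-statistic of order $2d$. Their kernels are bounded, and the shifted estimator is not considered.

By weak convergence in a Hilbert space: One can linearize the empirical process and quote a central limit theorem for Hilbert-valued variables, as \citet{henze} do for independent summands and \citet{diz} do for dependent ones. The tightness argument then lies inside the quoted theorem. Closest to our approach, \citet{fernandez} start from scalar central limit theorems and obtain the limit of a squared norm by finite-rank truncation, under a tail condition that must be checked uniformly in $n$.

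Our proof needs none of these devices. The empirical measures in $\mathcal{Q}_n$ and $\mathcal{Q}_n^\star$ have identical marginals, so additive functions cancel exactly. Once the additive part is removed, a single orthogonality relation gives the scalar limits for both estimators (Lemma \ref{scalar}). We then form one real random variable from the sample and independent Gaussian noise, and compute its characteristic function by conditioning in the two possible orders (Lemma \ref{lift}). This turns the scalar limits into the limit of the squared norm by bounded convergence. No tail condition arises, because the scalar limits hold on a closed subspace of $\mathcal{L}_2(F_X)$ that contains the random test function produced by the noise.

The ingredients are classical. Removing the additive part and counting coincident indices is the method of \citet{hoeffding}. Writing the exponential of a squared norm as a Gaussian average is the Hubbard--Stratonovich identity, and conditioning a bilinear sum in both orders is the idea behind the identities in law of \citet{dmy}. \citet{brownian} represent distance covariance as an average over Gaussian random functions. What we add is the use of these ideas in place of the approximation arguments above, and the sharp moment condition that results.

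Section \ref{dc} recalls the one integral we need from the theory of distance covariance. Section \ref{com} states Theorems 1--3 of \citet{jin}, our two lemmas, and the sharp moment condition. Section \ref{asym} treats the asymmetric and symmetric measures, section \ref{ex} gives two examples, and section \ref{con} concludes. The appendix contains the proofs, which use no result of \citet{jin}.

We use the following notation. Points of $\mathbb{R}^p$, $p = \sum_j p_j$, are split into blocks as $t = (t_1, \dots, t_d)$, and $e_t(x) = e^{i\langle t, x\rangle}$. A random vector $U$ has characteristic function $\phi_U$, empirical characteristic function $\phi_U^n$, and independent copy $U'$. The vector $\widetilde{X}$ is independent of $X$ and has law $F_{X_1} \otimes \dots \otimes F_{X_d}$. We write $\mu u = \int u \, d\mu$. For a weight $w \geq 0$, let $\mathcal{H}_w$ be the space of complex functions with $\|\eta\|_w^2 = \int |\eta|^2 w \, dt < \infty$, regarded as a real Hilbert space with inner product $\mathrm{Re} \int \eta \overline{f} w \, dt$. For a tuple $a$ of positive integers, put $X[a] = (X_1^{a_1}, \dots, X_d^{a_d})$, and let $Y^k = X[k, k+1, \dots, k+d-1]$. Limits are taken as $n \to \infty$, with $n \geq d$. The components $X_j$ need not be continuous.

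\section{Distance Covariance}\label{dc}

With $K_q = \pi^{(q+1)/2}/\Gamma((q+1)/2)$, Lemma 1 of \citet{srb} states that
\begin{equation}\label{cos}
\int_{\mathbb{R}^q} \frac{1 - \cos\langle s, x\rangle}{K_q |s|^{q+1}} \, ds = |x|, \qquad x \in \mathbb{R}^q.
\end{equation}
(Rotation and scaling show that the integral is a constant multiple of $|x|$.) Putting $x = U - U'$ and taking expectations gives
\begin{equation}\label{var}
\int_{\mathbb{R}^q} \frac{1 - |\phi_U(s)|^2}{K_q |s|^{q+1}} \, ds = \E|U - U'|.
\end{equation}
For $U \in \mathbb{R}^q$ and $V \in \mathbb{R}^{q'}$, let $w_0(s, s') = (K_q K_{q'} |s|^{q+1} |s'|^{q'+1})^{-1}$. The squared empirical distance covariance is $\mathcal{V}_n^2(U, V) = \|\phi^n_{(U,V)} - \phi^n_U \phi^n_V\|_{w_0}^2$.

\section{Complete Measure of Mutual Dependence}\label{com}

The complete measure uses the weight $w_1(t) = (K_p |t|^{p+1})^{-1}$ on $\mathbb{R}^p$.

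\begin{definition}
$\mathcal{Q}(X) = \|\phi_X - \phi_{\widetilde{X}}\|_{w_1}^2$.
\end{definition}

\begin{theorem}\label{pop}
Let $\E|X| < \infty$. Then $\mathcal{Q}(X)$ is finite and non-negative, it vanishes exactly when $H_0$ holds, and
\[
\mathcal{Q}(X) = \E|X - \widetilde{X}'| + \E|X' - \widetilde{X}| - \E|X - X'| - \E|\widetilde{X} - \widetilde{X}'|.
\]
\end{theorem}

It is convenient to describe the estimators through three empirical measures,
\[
P_n = \frac{1}{n}\sum_{k=1}^n \delta_{X^k}, \qquad
\widetilde{P}_n = \frac{1}{n^d}\sum_{a \in \{1, \dots, n\}^d} \delta_{X[a]}, \qquad
P_n^\star = \frac{1}{n}\sum_{k=1}^n \delta_{X[k, \dots, k+d-1]},
\]
where the indices in $P_n^\star$, and only there, are reduced modulo $n$ to $\{1, \dots, n\}$. Their characteristic functions are $\phi_X^n$, $\phi^n_{\widetilde{X}}(t) = \prod_j \phi^n_{X_j}(t_j)$ and $\phi^{n\star}_{\widetilde{X}}$.

\begin{definition}
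$\mathcal{Q}_n = \|\phi_X^n - \phi^n_{\widetilde{X}}\|_{w_1}^2$ and $\mathcal{Q}_n^\star = \|\phi_X^n - \phi^{n\star}_{\widetilde{X}}\|_{w_1}^2$.
\end{definition}

Call a function \emph{additive} if it has the form $v(x) = \sum_j v_j(x_j)$. Each of the three measures gives mass $1/n$ to each observation of the $j$-th component, so
\begin{equation}\label{add}
P_n v = \widetilde{P}_n v = P_n^\star v \qquad \textrm{for every additive } v.
\end{equation}
The strong law follows by \emph{dominating} with an additive function.

\begin{theorem}\label{strong}
Let $\E|X| < \infty$. Then $\mathcal{Q}_n \toas \mathcal{Q}(X)$ and $\mathcal{Q}_n^\star \toas \mathcal{Q}(X)$.
\end{theorem}

The null limit follows by \emph{subtracting} an additive function. The remainder is tested against the signed measures $\nu_n = \sqrt{n}(P_n - \widetilde{P}_n)$ and $\nu_n^\star = \sqrt{n}(P_n - P_n^\star)$, and its real and imaginary parts lie in the closed subspace
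\[
\mathcal{M} = \{u \in \mathcal{L}_2(F_X) : u \textrm{ is real and } \E[u(X) \mid X_j] = 0 \textrm{ for } j = 1, \dots, d\}.
\]

\begin{lemma}\label{scalar}
Assume $H_0$. Let $u \in \mathcal{M}$ and $\sigma^2 = \E u(X)^2$. Then
\[
\nu_n u \tod \mathcal{N}(0, \sigma^2) \qquad \textrm{and} \qquad \nu_n^\star u \tod \mathcal{N}(0, 2\sigma^2).
\]
\end{lemma}

The next lemma takes the place of truncation and tightness.

\begin{lemma}\label{lift}
Let each $\mu_n$ be a finite linear combination, with non-random coefficients, of point masses at random vectors of law $F_X$. Suppose that, for a constant $\kappa > 0$,
\[
\mu_n u \tod \mathcal{N}(0, \kappa\, \E u(X)^2) \qquad \textrm{for every } u \in \mathcal{M}.
\]
Let $h$ be a measurable map from $\mathbb{R}^p$ to a real separable Hilbert space $\mathcal{H}$, with $\E\|h(X)\|^2 < \infty$ and $\langle h(\cdot), f\rangle \in \mathcal{M}$ for all $f \in \mathcal{H}$. Then $\|\mu_n h\|^2 \tod \kappa \|Z\|^2$, where $Z$ is a centered Gaussian element of $\mathcal{H}$ with the covariance operator of $h(X)$.
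\end{lemma}

Together the lemmas give the main theorem. Put
\[
R(t, t^0) = \prod_{j} \phi_{X_j}(t_j - t_j^0) - \sum_{j} \phi_{X_j}(t_j - t_j^0) \prod_{\ell \neq j} \phi_{X_\ell}(t_\ell)\overline{\phi_{X_\ell}(t_\ell^0)} + (d-1)\prod_{j} \phi_{X_j}(t_j)\overline{\phi_{X_j}(t_j^0)}.
\]

\begin{theorem}\label{weak}
Let $\E|X| < \infty$. If $H_0$ holds, then
\[
n\mathcal{Q}_n \tod \|\zeta\|_{w_1}^2 \qquad \textrm{and} \qquad n\mathcal{Q}_n^\star \tod \|\zeta^\star\|_{w_1}^2,
\]
where $\zeta$ and $\zeta^\star$ are centered complex Gaussian processes with covariance functions $R$ and $2R$. If $H_A$ holds, then $n\mathcal{Q}_n \toas \infty$ and $n\mathcal{Q}_n^\star \toas \infty$.
\end{theorem}

A covariance function alone does not determine a complex Gaussian process. As usual, we take $\zeta$ and $\zeta^\star$ to share the symmetry $\zeta(-t) = \overline{\zeta(t)}$ of empirical characteristic functions. This fixes their laws, and $\zeta^\star$ is distributed as $\sqrt{2}\,\zeta$.

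Our proof uses no moments under $H_A$, and under $H_0$ it uses $\E|X| < \infty$ in one inequality only. Examining that inequality gives the exact range of the theorem.

\begin{theorem}\label{sharp}
Assume $H_0$. If $\E\min(|X_j|, |X_\ell|) < \infty$ for all $j \neq \ell$, then both null limits in Theorem \ref{weak} hold and are finite. Otherwise $n\mathcal{Q}_n$ and $n\mathcal{Q}_n^\star$ tend to infinity in probability.
\end{theorem}

\section{Asymmetric and Symmetric Measures of Mutual Dependence}\label{asym}

Write $X_{c^+} = (X_{c+1}, \dots, X_d)$ and $X_{-c} = (X_j)_{j \neq c}$.

\begin{definition}
$\mathcal{R}_n = \sum_{c=1}^{d-1} \mathcal{V}_n^2(X_c, X_{c^+})$ and $\mathcal{S}_n = \sum_{c=1}^{d} \mathcal{V}_n^2(X_c, X_{-c})$.
\end{definition}

The strong laws for these sums follow term by term from those for distance covariance, and we do not revisit them. Their null limits, Theorem 6 of \citet{jin}, are a further application of Lemma \ref{lift}. Let $V_c$ stand for $X_{c^+}$ in the case of $\mathcal{R}_n$ and for $X_{-c}$ in the case of $\mathcal{S}_n$, and define
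\begin{equation}\label{hc}
h_c(X)(s, s') = \big(e^{i\langle s, X_c\rangle} - \phi_{X_c}(s)\big)\big(e^{i\langle s', V_c\rangle} - \phi_{V_c}(s')\big).
\end{equation}
Under $H_0$, let $(\zeta_c^R)_c$ and $(\zeta_c^S)_c$ be centered, jointly Gaussian families whose real and imaginary parts have the same covariances as those of the corresponding family $(h_c(X))_c$. Each member is the process in the null limit of the $c$-th distance covariance.

\begin{theorem}\label{sums}
Let $\E|X| < \infty$. If $H_0$ holds, then
\[
n\mathcal{R}_n \tod \sum_{c=1}^{d-1} \|\zeta_c^R\|_{w_0}^2 \qquad \textrm{and} \qquad n\mathcal{S}_n \tod \sum_{c=1}^{d} \|\zeta_c^S\|_{w_0}^2,
\]
and the processes $\zeta_c^R$ are independent. If $H_A$ holds, then $n\mathcal{R}_n \toas \infty$ and $n\mathcal{S}_n \toas \infty$.
\end{theorem}

\section{Illustrative Examples}\label{ex}

\begin{example}[heavy tails]
Under $H_0$, we have $\E\min(|X_j|, |X_\ell|) = \int_0^\infty \mathrm{P}(|X_j| > s)\,\mathrm{P}(|X_\ell| > s) \, ds$. If $\mathrm{P}(|X_j| > s)$ is of exact order $s^{-\alpha_j}$, the null limits in Theorem \ref{weak} therefore hold if and only if $\alpha_j + \alpha_\ell > 1$ for all $j \neq \ell$. In particular they hold for Cauchy components, which have no mean.
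\end{example}

\begin{example}[dependent summands]
After their Theorem 6, \citet{jin} state that the summands of $\mathcal{S}_n$ are also asymptotically independent. This cannot hold in general, since for $d = 2$ the two summands are equal. For this reason Theorem \ref{sums} specifies the joint law of the $\zeta_c^S$.
\end{example}

\section{Conclusion}\label{con}

The limit theory of the complete measure rests on the equality of marginals in (\ref{add}). An additive bound gives the strong law. Subtracting an additive function gives the covariance $R$, and the factor 2 for the simplified estimator is the variance of a difference of two orthogonal sums. Gaussian randomization then passes from real statistics to squared norms, so the only central limit theorems required are one-dimensional.

\section*{Appendix}

We use (\ref{cos}), the strong law of large numbers (SLLN) and central limit theorem for i.i.d.\ real variables, the continuity theorem for Laplace transforms, the spectral theorem for compact operators, and the following three standard facts.

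\begin{itemize}
\item[(A)] If $0 \leq f_n \leq b_n$, $f_n \to f$ and $b_n \to b$ almost everywhere, and $\int b_n \to \int b < \infty$, then $\int f_n \to \int f$ \citep{pratt}.
\item[(B)] If $(D_k)$ is a strictly stationary, $m$-dependent sequence of real variables with mean zero and finite variance, and $n^{-1}\mathrm{Var}(\sum_{k \leq n} D_k) \to v > 0$, then $n^{-1/2}\sum_{k \leq n} D_k \tod \mathcal{N}(0, v)$. This is the theorem of \citet{hr} in the form of \citet[Theorem 6.4.2]{bd}.
\item[(C)] A centered Gaussian process $\zeta$ with continuous covariances has a jointly measurable version. If $\int \E|\zeta(t)|^2 w(t) \, dt < \infty$, this version is a Gaussian element of $\mathcal{H}_w$ \citep{rajput}. This fact serves only to give meaning to the limits in the statements.
\end{itemize}

\section*{Theorem \ref{pop}}

\begin{proof}
This is the usual energy identity, included for completeness. The signed measure $\rho = F_X - F_{\widetilde{X}}$ has total mass zero, so
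\[
|\phi_X(t) - \phi_{\widetilde{X}}(t)|^2 = -\iint (1 - \cos\langle t, x - y\rangle) \, d\rho(x) \, d\rho(y).
\]
Since $|\rho|$ has a finite first moment, Fubini's theorem and (\ref{cos}) give $\mathcal{Q}(X) = -\iint |x - y| \, d\rho(x) \, d\rho(y)$, which is the stated formula. Characteristic functions are continuous and $w_1 > 0$. Hence, with or without moments, $\mathcal{Q}(X) = 0$ if and only if $\phi_X = \phi_{\widetilde{X}}$, that is, if and only if $H_0$ holds.
\end{proof}

\section*{Theorem \ref{strong}}

\begin{proof}
Let $\xi_n$ be either $\phi_X^n - \phi^n_{\widetilde{X}}$ or $\phi_X^n - \phi^{n\star}_{\widetilde{X}}$.

\noindent (i) Pointwise convergence, without moments. Fix $t$. The SLLN gives $\phi_X^n(t) \to \phi_X(t)$ and, factor by factor, $\phi^n_{\widetilde{X}}(t) \to \phi_{\widetilde{X}}(t)$. Along each residue class of $k$ modulo $d$, the $Y^k$ are i.i.d.\ with law $F_{\widetilde{X}}$. Also, $\phi^{n\star}_{\widetilde{X}}(t)$ differs from $n^{-1}\sum_{k \leq n} e_t(Y^k)$ in only $d - 1$ bounded terms, so it too tends to $\phi_{\widetilde{X}}(t)$ almost surely. By Fubini's theorem, almost surely $\xi_n \to \phi_X - \phi_{\widetilde{X}}$ for almost every $t$.

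\noindent (ii) Domination. The additive function $b_t(x) = d\sum_j |1 - e^{i\langle t_j, x_j\rangle}|^2$ satisfies $|1 - e_t|^2 \leq b_t$, because $|1 - \prod_j z_j| \leq \sum_j |1 - z_j|$ when $|z_j| = 1$. If $P$ is any of the three empirical measures, Jensen's inequality and (\ref{add}) give $|1 - Pe_t|^2 \leq Pb_t = P_n b_t$. Therefore
\[
|\xi_n(t)|^2 \leq 4 P_n b_t.
\]
Applying (\ref{cos}) to vectors with one non-zero block gives $\int b_t(x) w_1(t) \, dt = 2d\sum_j |x_j|$, which is $F_X$-integrable. By the SLLN and Fubini's theorem, almost surely $P_n b_t \to \E b_t(X)$ for almost every $t$, and $\int P_n b_t \, w_1 \, dt \to \int \E b_t(X) \, w_1 \, dt < \infty$. Now apply (A).
\end{proof}

\section*{Lemma \ref{scalar}}

\begin{proof}
We may assume $\sigma > 0$. Under $H_0$ all the $X_j^k$ are independent, each $X[a]$ has law $F_X$, and
\begin{equation}\label{orth}
\E\, u(X[a])\, u(X[b]) = 0 \qquad \textrm{if $a$ and $b$ agree in at most one position.}
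\end{equation}
Indeed, suppose that they differ in every position other than $j$. Given $(X_j^k)_{k \geq 1}$, the two factors are independent, and each has mean zero because $u \in \mathcal{M}$.

\noindent (i) Among all pairs $a, b \in \{1, \dots, n\}^d$, the proportion that agree in two or more positions is at most $\binom{d}{2} n^{-2}$. By (\ref{orth}) and the Cauchy--Schwarz inequality, $\E(\sqrt{n}\,\widetilde{P}_n u)^2 \leq \binom{d}{2}\sigma^2/n \to 0$. So $\nu_n u$ has the same limit as $\sqrt{n}\,P_n u$, namely $\mathcal{N}(0, \sigma^2)$.

\noindent (ii) The sequence $D_k = u(X^k) - u(Y^k)$ is strictly stationary, centered and $(d-1)$-dependent. Any two of the $2n$ tuples $(k, \dots, k)$ and $(k, \dots, k+d-1)$, $k \leq n$, agree in at most one position. By (\ref{orth}), $\mathrm{Var}(\sum_{k \leq n} D_k) = 2n\sigma^2$, and (B) gives $n^{-1/2}\sum_{k \leq n} D_k \tod \mathcal{N}(0, 2\sigma^2)$. Reducing indices modulo $n$ changes $d - 1$ terms, so this normalized sum is within $2(d-1)\sigma/\sqrt{n}$ of $\nu_n^\star u$ in $\mathcal{L}_2$ norm.
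\end{proof}

\section*{Lemma \ref{lift}}

\begin{proof}
The covariance operator of $h(X)$ is positive and has finite trace, so $\mathcal{H}$ has an orthonormal basis of eigenvectors $f_r$, with eigenvalues $\lambda_r$ summing to $\E\|h(X)\|^2$. The functions $u_r = \langle h(\cdot), f_r\rangle \in \mathcal{M}$ are then orthogonal in $\mathcal{L}_2(F_X)$, with $\E u_r(X)^2 = \lambda_r$. Let $g = (g_r)$ be i.i.d.\ standard normal variables independent of the $\mu_n$. The sum $L = \sum_r \lambda_r g_r^2$ is almost surely finite and has the law of $\|Z\|^2$. We condition the real random variable
\[
T_n = \sum_r g_r \, \mu_n u_r
\]
in two ways.

\noindent (i) Given $\mu_n$. Parseval's identity gives $\sum_r (\mu_n u_r)^2 = \|\mu_n h\|^2$. So the series converges almost surely, and $T_n$ has law $\mathcal{N}(0, \|\mu_n h\|^2)$.

\noindent (ii) Given $g$. Since $L < \infty$, the orthogonal series $G = \sum_r g_r u_r$ converges in $\mathcal{M}$, and $\int G^2 \, dF_X = L$. The finitely many atoms of $\mu_n$ have law $F_X$, so the partial sums of $T_n$ converge to $\mu_n G$ in mean square. Hence, for almost every $g$, we have $T_n = \mu_n G$ almost surely. The hypothesis with $u = G$ shows that the conditional law of $T_n$ tends to $\mathcal{N}(0, \kappa L)$.

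For real $s$, (i), (ii) and bounded convergence give
\[
\E\, e^{-s^2 \|\mu_n h\|^2/2} = \E\, e^{isT_n} \longrightarrow \E\, e^{-s^2 \kappa L/2}.
\]
The Laplace transforms converge, so $\|\mu_n h\|^2 \tod \kappa L$.
\end{proof}

\section*{Theorem \ref{weak}}

\begin{proof}
\noindent (i) Under $H_0$. Define
\[
h_t(x) = e_t(x) - \sum_{j=1}^d e^{i\langle t_j, x_j\rangle}\prod_{\ell \neq j}\phi_{X_\ell}(t_\ell) + (d-1)\phi_X(t).
\]
Since $e_t - h_t$ is additive, (\ref{add}) gives the exact identities
\begin{equation}\label{exact}
\sqrt{n}\,(\phi_X^n - \phi^n_{\widetilde{X}})(t) = \nu_n h_t \qquad \textrm{and} \qquad \sqrt{n}\,(\phi_X^n - \phi^{n\star}_{\widetilde{X}})(t) = \nu_n^\star h_t.
\end{equation}
The $j$-th term of the sum in $h_t(X)$ is $\E[e_t(X) \mid X_j]$, and each of the other $d - 1$ terms has conditional mean $\phi_X(t)$ given $X_j$. Thus $\E[h_t(X) \mid X_j] = 0$ for every $j$, and $h_t$ is orthogonal in $\mathcal{L}_2(F_X)$ to all bounded additive functions. This has two consequences. First,
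\[
\E\, h_t(X)\overline{h_{t^0}(X)} = \E\, h_t(X)\, e^{-i\langle t^0, X\rangle} = R(t, t^0),
\]
where the three parts of $h_t$ give the three parts of $R$. As $h_{-t} = \overline{h_t}$, the real and imaginary parts of $h_t(X)$ have the same covariances as those of $\zeta(t)$. Second, Pythagoras' theorem gives $R(t, t) \leq \E|e_t(X) - \phi_X(t)|^2 = 1 - |\phi_X(t)|^2$, so by (\ref{var})
\begin{equation}\label{tau}
\tau := \int R(t, t) w_1(t) \, dt \leq \E|X - X'| < \infty.
\end{equation}

Let $h(x)$ be the function $t \mapsto h_t(x)$. By (\ref{tau}) it lies in $\mathcal{H}_{w_1}$ for $F_X$-almost every $x$, and $\E\|h(X)\|_{w_1}^2 = \tau$. By Fubini's theorem, $\langle h(\cdot), f\rangle \in \mathcal{M}$ for all $f \in \mathcal{H}_{w_1}$, and $h(X)$ has the covariance operator of $\zeta$. Lemma \ref{scalar} allows us to apply Lemma \ref{lift} to $\nu_n$ with $\kappa = 1$ and to $\nu_n^\star$ with $\kappa = 2$. With (\ref{exact}), we obtain
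\[
n\mathcal{Q}_n = \|\nu_n h\|_{w_1}^2 \tod \|\zeta\|_{w_1}^2 \qquad \textrm{and} \qquad n\mathcal{Q}_n^\star = \|\nu_n^\star h\|_{w_1}^2 \tod 2\|\zeta\|_{w_1}^2 \overset{\mathcal{D}}{=} \|\zeta^\star\|_{w_1}^2.
\]

\noindent (ii) Under $H_A$. By part (i) of the proof of Theorem \ref{strong} and Fatou's lemma, $\liminf \mathcal{Q}_n$ and $\liminf \mathcal{Q}_n^\star$ are almost surely at least $\mathcal{Q}(X) > 0$.
\end{proof}

\section*{Theorem \ref{sharp}}

\begin{proof}
The proof of the null limits applies to any weight $w \geq 0$ with $\int R(t, t) w(t) \, dt < \infty$. In particular, they hold for $w_1$ whenever $\tau < \infty$.

Suppose that $\tau = \infty$. The weight $w_1(t) 1\{|t| > \delta\}$ is integrable and $R(t, t) \leq 1$, so the corresponding integral $\tau_\delta$ is finite, and $\tau_\delta \to \infty$ as $\delta \to 0$. This weight gives a smaller statistic, with limit $\sum_r \lambda_r g_r^2$ where $\sum_r \lambda_r = \tau_\delta$. Hence
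\[
\limsup_n \E\, e^{-n\mathcal{Q}_n/2} \leq \prod_r (1 + \lambda_r)^{-1/2} \leq (1 + \tau_\delta)^{-1/2}.
\]
Letting $\delta \to 0$ shows that $n\mathcal{Q}_n \to \infty$ in probability. The same argument applies to $n\mathcal{Q}_n^\star$.

It remains to decide when $\tau$ is finite. With $q_j = 1 - |\phi_{X_j}(t_j)|^2$, we have
\[
R(t, t) = 1 - \prod_j (1 - q_j) - \sum_j q_j \prod_{\ell \neq j} (1 - q_\ell).
\]
This is the probability that at least two of $d$ independent events with probabilities $q_j$ occur, so it lies between $\max_{j < \ell} q_j q_\ell$ and $\sum_{j < \ell} q_j q_\ell$. Put $A = X_j - X_j'$ and $B = X_\ell - X_\ell'$. Then $q_j q_\ell = \E(1 - \cos\langle t_j, A\rangle)(1 - \cos\langle t_\ell, B\rangle)$, and
\[
(1 - \cos\alpha)(1 - \cos\beta) = (1 - \cos\alpha) + (1 - \cos\beta) - \tfrac{1}{2}\textstyle\sum_{\pm}(1 - \cos(\alpha \pm \beta)).
\]
Tonelli's theorem and (\ref{cos}) give
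\[
\int q_j q_\ell \, w_1 \, dt = \E\Big[|A| + |B| - \sqrt{|A|^2 + |B|^2}\Big],
\]
an integral that also appears as the normalizer in \citet{brs}. The bracket lies between $\frac{1}{2}\min(|A|, |B|)$ and $\min(|A|, |B|)$. So $\tau < \infty$ exactly when $\E\min(|A|, |B|) < \infty$ for all $j \neq \ell$.

Finally, $\min(|A|, |B|)$ is at most twice a sum of four variables distributed as $\min(|X_j|, |X_\ell|)$. Conversely, if $\E\min(|A|, |B|) < \infty$, Fubini's theorem gives points $x_j, x_\ell$ with $\E\min(|X_j - x_j|, |X_\ell - x_\ell|) < \infty$, and then $\E\min(|X_j|, |X_\ell|) < \infty$.
\end{proof}

\section*{Theorem \ref{sums}}

\begin{proof}
\noindent (i) Under $H_0$. The two factors in (\ref{hc}) are independent and centered. Thus $\E[h_c(X) \mid X_c] = \E[h_c(X) \mid X_{-c}] = 0$, and (\ref{var}) gives $\tau_c := \E\|h_c(X)\|_{w_0}^2 = \E|X_c - X_c'|\,\E|V_c - V_c'| < \infty$. Expanding the product gives
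\[
\phi^n_{(X_c, V_c)} - \phi^n_{X_c}\phi^n_{V_c} = P_n h_c - (\phi^n_{X_c} - \phi_{X_c})(\phi^n_{V_c} - \phi_{V_c}).
\]
By independence, the last term has mean squared norm $\tau_c/n^2$, so it is negligible after multiplication by $\sqrt{n}$. Apply Lemma \ref{lift} with $\mu_n = \sqrt{n}\,P_n$ and $\kappa = 1$ to $h = (h_c)_c$, which takes values in the direct sum of the spaces $\mathcal{H}_{w_0}$. The scalar hypothesis is the i.i.d.\ central limit theorem, and the conclusion is the stated limit.

In the case of $\mathcal{R}_n$, if $c < c'$ then $h_{c'}(X)$ is a function of $X_{-c}$. All cross-covariances with $h_c(X)$ therefore vanish, and the jointly Gaussian processes $\zeta_c^R$ are independent.

\noindent (ii) Under $H_A$. If every $X_c$ were independent of $X_{c^+}$, then $H_0$ would follow by induction. So some $X_c$ is dependent on $X_{c^+}$, and hence on $X_{-c}$. For this $c$, the SLLN, Fubini's theorem and Fatou's lemma give, almost surely,
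\[
\liminf_n \mathcal{V}_n^2(X_c, V_c) \geq \|\phi_{(X_c, V_c)} - \phi_{X_c}\phi_{V_c}\|_{w_0}^2 > 0. \qedhere
\]
\end{proof}

\end{document}
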